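\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{One Controller State Is Necessary and Sufficient for Global Magnetic Attitude Stabilization by Bounded Periodic Feedback under Large Inertia Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work concerns inertial pointing with magnetorquers alone, for a spacecraft whose inertia matrix is unknown and changes in time, at an unrestricted rate, between known bounds $J_{min}$ and $J_{max}$. Attitude and attitude rate are measured. Disturbance torques and the relative angular momentum of moving parts are neglected. We prove that, if the field is periodic and $J_{max}/J_{min}>17+12\sqrt2$, then no bounded memoryless feedback sharing a period with the field can guarantee even detumbling: for some initial state and some inertia history, the spacecraft spins forever above any prescribed rate. In contrast, for every inertia ratio, every dipole limit, and every almost periodic field that is bounded away from zero and controllable on average, an explicit controller with one scalar state gives global convergence to the target attitude and local exponential stability. For the standard low-gain proportional derivative law we find the exact inertia ratio beyond which solutions can be unbounded. That ratio is below $12.23$ in every such field.
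\end{abstract}

\end{frontmatter}

\section{Introduction}

Magnetorquers are the simplest attitude actuators available in low Earth orbit, and many small satellites carry no others. Their torque is orthogonal to the local geomagnetic field, so three-axis control relies on the change of the field direction along the orbit (see \cite{silani} for a survey).

For a constant inertia matrix much is known. Lovera and Astolfi \cite{lovera04,lovera05} used averaging to design low-gain stabilizers for inertial pointing. Celani \cite{celani} modified those laws and obtained local exponential stability for all inertia matrices with principal moments in a known interval $[J_{min},J_{max}]$, however wide. Global detumbling is studied in \cite{avanzini,invernizzi,petit}, and a hybrid global attitude controller is given in \cite{bahu}.

The motivation in \cite{celani} is that inertia changes in flight, through articulation and consumption of fuel. The theorems there, however, concern an inertia matrix that is unknown but constant. Time-varying inertia has been treated for fully actuated spacecraft \cite{weiss,thakur}. With magnetorquers a new difficulty arises, because the inertia can vary in step with the missing torque direction. It is thus natural to ask whether robustness to a changing inertia can be achieved at all, and what kind of controller it requires.

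In this work we answer that question for inertia histories that are arbitrary within their bounds, in a model without disturbance torques or relative angular momentum. Let $\kappa=J_{max}/J_{min}$.
\begin{enumerate}
\item In a periodic field with $\kappa>17+12\sqrt2\approx33.97$, every bounded memoryless feedback of attitude and attitude rate that shares a period with the field fails to detumble the spacecraft, for some inertia history and some initial state (Theorem \ref{th:static}). The feedback may be nonlinear, discontinuous, and of arbitrarily high gain.
\item Under the average controllability condition of \cite{celani}, one scalar controller state suffices for global convergence to the target attitude and local exponential stability, for every $\kappa$ and every dipole limit (Theorem \ref{th:dynamic}).
\item Under the same condition, the low-gain proportional derivative law of \cite{celani} keeps all solutions bounded when $\kappa$ is below an explicit threshold, and admits exponential spin-up above it. Below a second explicit threshold it converges globally if its proportional gain is small (Theorem \ref{th:pd}).
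\end{enumerate}

The first result comes from Radon's theorem, applied to four torques that are forced to lie in one plane. Its proof also uses a homotopy argument in the tradition of Brockett's condition \cite{brockett}. The need for dynamic feedback in robust stabilization was recently shown in \cite{shakouri} for a different setting, namely discrete-time linear systems with constant unknown parameters. We know of no earlier result of this kind for magnetic attitude control.

Section \ref{sec:model} presents the model. Section \ref{sec:design} contains the three theorems and their proofs, and Section \ref{sec:examples} evaluates the thresholds for a dipole field. Auxiliary results are collected in the appendix.

\subsection{Notations}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $I$ for the identity matrix, and $\conv$ for the convex hull. The matrix $x^\times$ is defined by $x^\times y=x\times y$. The mean value of an almost periodic function $g$ is $\av{g}=\lim_{S\to\infty}S^{-1}\int_0^Sg(t)\,dt$. Radial saturation at level $L>0$ is $\sat_L(x)=x/\max\{1,\|x\|/L\}$. Solutions are understood in the sense of Carath\'eodory, and differential inequalities hold almost everywhere.

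\section{Modeling}\label{sec:model}

Let $q=[q_v^T\ q_4]^T\in\mathbb S^3$ be the unit quaternion of the body frame with respect to the inertial frame. The attitude matrix is
\[
A(q)=(q_4^2-q_v^Tq_v)I+2q_vq_v^T-2q_4q_v^\times .
\]
The target attitude $A=I$ corresponds to $q=\pm\bar q$, where $\bar q=[0\ 0\ 0\ 1]^T$. Let $\omega$, $J(t)$ and $m$ be the angular rate, the inertia matrix and the dipole of the coils, in the body frame. In the inertial frame, let $w=A(q)^T\omega$ be the angular rate, $h=A(q)^TJ(t)\omega$ the angular momentum, and $B(t)$ the geomagnetic field. We identify vectors with pure quaternions and write $\otimes$ for the Hamilton product. The equations of motion are
\begin{equation}\label{plant}
\dot q=\tfrac12\,w\otimes q,\qquad \dot h=\tau=(A(q)^Tm)\times B(t),\qquad w=Mh,
\end{equation}
where $M=A(q)^TJ(t)^{-1}A(q)$. For constant $J$ this is the model of \cite{celani}. The controller has access to $t$, $q$, $\omega$ and the field, but not to $J(t)$ or $h$.

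\begin{assumption}\label{as:J}
The function $J(\cdot)$ is measurable. For every $t$ the matrix $J(t)$ is symmetric, its eigenvalues satisfy the triangle inequalities, and $J_{min}I\le J(t)\le J_{max}I$, where $0<J_{min}\le J_{max}$ are known.
\end{assumption}

Such inertia histories are called \emph{admissible}. We set
\[
a=1/J_{max},\qquad b=1/J_{min},\qquad \kappa=b/a,
\]
so that $aI\le M\le bI$. Let $\Gamma(t)=\|B(t)\|^2I-B(t)B(t)^T$.

\begin{assumption}\label{as:B}
The field $B$ is continuous and almost periodic, $\inf_t\|B(t)\|>0$, and $\Gamma_{av}=\av{\Gamma}>0$.
\end{assumption}

The condition $\Gamma_{av}>0$ is the average controllability assumption of \cite{celani}. Under it we define
\[
N(t)=\Gamma(t)\Gamma_{av}^{-1}.
\]
The range of $N(t)$ is orthogonal to $B(t)$, and $\av N=I$.

\begin{remark}
Model (\ref{plant}) describes shape changes that carry no angular momentum relative to the body frame. Every smooth $J(t)$ with strict triangle inequalities can be produced in this way. Put $\Sigma=\frac12\tr(J)I-J>0$, and solve $\dot X=\frac12\dot\Sigma\Sigma^{-1}X$ with $X(0)X(0)^T=\Sigma(0)$. Then $XX^T=\Sigma$ and $\dot XX^T$ is symmetric. Hence six masses equal to $1/2$, placed at plus and minus the columns of $X$, have inertia $J$ and zero relative angular momentum.
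\end{remark}

We say that a pair $(h,w)$ is \emph{compatible} if
\begin{equation}\label{compat}
(w-ah)^T(w-bh)<0 .
\end{equation}
Compatible pairs form an open set, invariant under multiplication by positive scalars. The symmetric rank-one update formula shows that each such pair is produced by some inertia matrix.

\begin{lemma}\label{lem:compat}
For a compatible pair let
\[
\mathcal M(h,w)=aI+\frac{(w-ah)(w-ah)^T}{(w-ah)^Th}.
\]
Then $\mathcal M$ is smooth and $\mathcal M(h,w)h=w$. The eigenvalues of $\mathcal M^{-1}$ are $J_{max}$, $J_{max}$ and a number in $(J_{min},J_{max})$, so they satisfy the triangle inequalities.
\end{lemma}

\begin{proof}
With $d=w-ah$, condition (\ref{compat}) reads $\|d\|^2<(b-a)d^Th$. Thus $d^Th>0$, and the nonzero eigenvalue $\|d\|^2/d^Th$ of the rank-one term lies in $(0,b-a)$.
\end{proof}

\section{Control design}\label{sec:design}

\subsection{Static feedback}

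We first consider laws of the form $m=f(t,q,\omega)$. The field in the body frame, and its derivative when $B$ is differentiable, are functions of $(t,q,\omega)$. Hence the bounded laws of this form include saturated proportional derivative laws, saturated and bang-bang B-dot laws, and saturated periodic linear quadratic regulators.

\begin{theorem}\label{th:static}
Let $B$ be continuous and $T$-periodic, and let $\kappa>17+12\sqrt2$. Let $m=f(t,q,\omega)$, where $f$ is bounded, Borel measurable and $T$-periodic in $t$. Then for every $\omega_0>0$ there exist an admissible $J(\cdot)$ and a solution of the closed loop such that $\|\omega(t)\|\ge\omega_0$ for all $t\ge0$.
\end{theorem}

Here $T$ need not be the least period of $B$.

\begin{proof}
The closed-loop torque
\[
\tau(t,q,w)=\bigl(A(q)^Tf(t,q,A(q)w)\bigr)\times B(t)
\]
is bounded, Borel and $T$-periodic. For each $t$ all its values lie in one plane through the origin. Set $\Lambda=26\,T\sup\|\tau\|$. We will prescribe the attitude path, obtain $h$ by integrating the torque, and recover $J$ from Lemma \ref{lem:compat}. The task is to keep $h$ large and compatible with $w$.

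\medskip\noindent\emph{Step 1: four directions.}
Let $v_0,\dots,v_3$ be the unit vertices of a regular tetrahedron, so that $\sum_jv_j=0$ and $v_j^Tv_l=-1/3$ for $j\ne l$. Every unit vector $u$ satisfies
\begin{equation}\label{tetra}
\max_l v_l^Tu\ge\tfrac13,\qquad \min_lv_l^Tu\le0 .
\end{equation}
The second inequality follows from $\sum_jv_j=0$. For the first, write $u=-\sum_j\alpha_jv_j$ with all $\alpha_j\ge0$ and some $\alpha_l=0$. Then $v_l^Tu=\frac13\sum_j\alpha_j\ge\frac13$.

For unit vectors $u$ and $v$, the pair $(u,\sqrt{ab}\,v)$ is compatible if and only if $u^Tv>2\sqrt\kappa/(1+\kappa)$. The hypothesis on $\kappa$ says that this last number is less than $1/3$. Fix $c_0$ strictly between the two. By compactness and scaling, for all large $R$ the following holds.
\begin{itemize}
\item[(P)] If $\|h\|\ge R$, $\|v\|=1$, $v^Th\ge c_0\|h\|$, $\|\tilde h-h\|\le13\Lambda$ and $\bigl\|w-\sqrt{ab}\,\|h\|v\bigr\|\le2\pi/T$, then $(\tilde h,w)$ is compatible.
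\end{itemize}
Fix such an $R$ with $a(R-13\Lambda)\ge\omega_0$.

\medskip\noindent\emph{Step 2: averaging out the attitude.}
Take a bounded Borel function $w_0:[0,T]\to\R^3$, called the nominal rate, and two attitudes $y,y'\in\mathbb S^3$. Let $\dot p=\frac12w_0\otimes p$ with $p(0)=\bar q$. Define $\xi\in\R^3$, $\|\xi\|\le\pi$, by
\[
\exp\xi=p(T)^{-1}\otimes y'\otimes y^{-1},
\]
with a fixed choice when the right-hand side is $-\bar q$. The \emph{arc} from $y$ to $y'$ is the path
\[
q(t)=p(t)\otimes\exp(t\xi/T)\otimes y,\qquad 0\le t\le T.
\]
It starts at $y$, ends at $y'$, and has rate
\[
w(t)=w_0(t)+\frac2T\,p(t)\otimes\xi\otimes p(t)^{-1}.
\]
In particular $\|w(t)-w_0(t)\|\le2\pi/T$.

Now let $y$ and $y'$ be independent and uniformly distributed on $\mathbb S^3$. Then $\exp\xi$ is uniform and independent of $y$. So the law of $\xi$ is rotation invariant and does not depend on $w_0$. Given $\xi$, the attitude $q(t)$ is uniform for each $t$. Therefore
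\begin{equation}\label{meantorque}
\mathbb E\,\tau(t,q(t),w(t))=F(t,w_0(t)),
\end{equation}
where $F(t,v)=\mathbb E\,\tau(t,y,v+2\xi/T)$ does not depend on $w_0$. For each $t$, all the values $F(t,\cdot)$ lie in one plane.

\medskip\noindent\emph{Step 3: a common mean impulse.}
For each $t$ the four points $F_l(t)=F(t,\sqrt{ab}\,Rv_l)$ are coplanar. By Radon's theorem, the indices split into two sets whose points have intersecting convex hulls. Each index is absent from one of these sets, so
\[
\bigcap_{j=0}^3\conv\{F_l(t):l\ne j\}\ne\emptyset .
\]
Let $\zeta(t)$ be the point of least norm in this intersection. It is a bounded measurable function of $t$. Put $\bar\zeta=\int_0^T\zeta(t)\,dt$. By Lemma \ref{lem:cited}(a), for each $j$ there is a Borel nominal rate $w_j$ with values in $\{\sqrt{ab}\,Rv_l:l\ne j\}$ such that $\int_0^TF(t,w_j(t))\,dt=\bar\zeta$.

Call the integral of $\tau$ along a path its \emph{impulse}. Let $K_j(y,y')$ be the impulse of the arc from $y$ to $y'$ with nominal rate $w_j$. With integrals taken against the uniform probability on $\mathbb S^3$, put
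\[
G_j(y)=\int\bigl[K_j(y,y')+K_j(y',y)\bigr]dy'.
\]
By (\ref{meantorque}), $\int G_j(y)\,dy=2\bar\zeta$ for all four $j$. In finite dimension, the mean of a bounded random vector belongs to the convex hull of its values. Carath\'eodory's theorem in $\R^{12}$ then gives attitudes $q^1,\dots,q^{13}$ and weights $\pi_1\ge\dots\ge\pi_{13}\ge0$ with sum one, such that
\begin{equation}\label{cara}
\sum_{i=1}^{13}\pi_iG_j(q^i)=2\bar\zeta,\qquad j=0,\dots,3 .
\end{equation}
Note that $\pi_1\ge1/13$.

\medskip\noindent\emph{Step 4: closed paths.}
A \emph{loop} is an attitude path on $[0,26T]$, with a bounded Borel rate $w(\cdot)$, that starts and ends at $q^1$. A loop is \emph{feasible at $h$} if $(\tilde h,\tilde w)$ is compatible whenever $\|\tilde h-h\|\le13\Lambda$ and $\tilde w$ lies in the closure of the range of $w(\cdot)$. By compactness, the set of $h$ at which a given loop is feasible is open. Let $C(h)$ be the convex hull of the impulses of the loops feasible at $h$. We claim:
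\begin{itemize}
\item[(a)] $C(h)\ne\emptyset$ whenever $\|h\|\ge R$;
\item[(b)] there are vectors $Y_0,\dots,Y_3$ such that $Y_l\in C(h)$ whenever $\|h\|=R$ and $v_l^Th\ge c_0R$;
\item[(c)] $26\bar\zeta\in C(-Rv_j)$ for $j=0,\dots,3$.
\end{itemize}
For (a), concatenate 26 arcs from $q^1$ to $q^1$ with constant nominal rate $\sqrt{ab}\,h$, and apply (P). For (b), do the same with nominal rate $\sqrt{ab}\,Rv_l$, and let $Y_l$ be the impulse.

For (c), set $y_0=y_{26}=q^1$ and choose $y_1,\dots,y_{25}$ independently at random. Those with odd index are uniform. Each of the twelve with even index equals $q^1$ with probability $(13\pi_1-1)/12$, and equals $q^i$ with probability $13\pi_i/12$ for $i\ge2$. Join consecutive points by arcs with nominal rate $w_j$. Since $v_l^T(-v_j)=1/3>c_0$ for $l\ne j$, every loop so obtained is feasible at $-Rv_j$ by (P). Each arc has one uniform endpoint, independent of its other endpoint. By periodicity and (\ref{cara}), the mean impulse of the loop is
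\[
G_j(q^1)+\sum_{i=1}^{12}\mathbb E\,G_j(y_{2i})=13\sum_{i=1}^{13}\pi_iG_j(q^i)=26\bar\zeta .
\]
This proves (c).

\medskip\noindent\emph{Step 5: a sequence that stays far from the origin.}
We show that there is a sequence satisfying
\begin{equation}\label{virtual}
\|h_i\|\ge R,\qquad h_{i+1}-h_i\in C(h_i),\qquad i=0,1,\dots
\end{equation}
If $0\in C(h)$ for some $\|h\|\ge R$, a constant sequence will do. Suppose therefore that none of these sets contains $0$. By (a) and the openness of feasibility, a partition of unity gives a continuous map $g$ on $\{\|h\|\ge R\}$ with $g(h)\in C(h)$.

On the sphere $\|h\|=R$ define
\[
g_1(h)=\frac{\sum_l\lambda_l(h)Y_l}{\sum_l\lambda_l(h)},\qquad \lambda_l(h)=\max\{0,\,v_l^Th-c_0R\}.
\]
The denominator is positive by (\ref{tetra}), and $g_1(h)\in C(h)$ by (b). Hence the segment from $g(h)$ to $g_1(h)$ avoids $0$. Again by (\ref{tetra}), for each $h$ there is a $j$ with $\lambda_j(h)=0$. For this $j$, property (b) gives
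\[
g_1(h)\in\conv\{Y_l:l\ne j\}\subset C(-Rv_j).
\]
By (c), the segment from $g_1(h)$ to $26\bar\zeta$ lies in $C(-Rv_j)$, so it avoids $0$ too.

Thus the restriction of $g$ to the sphere is homotopic to a constant in $\R^3\setminus\{0\}$. Consequently $g$ extends to a continuous map on all of $\R^3$ with no zeros. The map $\Psi(h)=h+g(h)$ has no fixed point. By Lemma \ref{lem:fixed}, some forward orbit of $\Psi$ never meets the ball $\|h\|<R$. That orbit satisfies (\ref{virtual}).

\medskip\noindent\emph{Step 6: a true solution.}
Let $D_i$ be the set of vectors $Y-(h_{i+1}-h_i)$, where $Y$ is the impulse of a loop feasible at $h_i$. Then $0\in\conv D_i$, and $D_i$ lies in the ball of radius $2\Lambda$. By Lemma \ref{lem:cited}(b), we can choose for each $i$ a loop feasible at $h_i$, with impulse $Y^{(i)}$, so that
\[
\Bigl\|h_0+\sum_{l<i}Y^{(l)}-h_i\Bigr\|\le12\Lambda\qquad\text{for all }i .
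\]
Concatenate these loops into a path $q(t)$, $t\ge0$, with rate $w(t)$, and define
\[
h(t)=h_0+\int_0^t\tau(s,q(s),w(s))\,ds .
\]
By periodicity, shifting a loop by a multiple of $26T$ does not change its impulse. So $\|h(t)-h_i\|\le13\Lambda$ during the $i$-th loop, and $(h(t),w(t))$ is compatible for all $t$. By Lemma \ref{lem:compat},
\[
J(t)=A(q(t))\,\mathcal M(h(t),w(t))^{-1}A(q(t))^T
\]
is admissible, and $(q,h)$ solves the closed loop with this inertia. Finally, $\|\omega\|\ge a\|h\|\ge a(R-13\Lambda)\ge\omega_0$.
\end{proof}

\begin{remark}
The obstruction is due to the missing torque direction. With three independent torques, the bounded static law $\tau=-\sat_1(w)$ drives $h$ to zero for every $\kappa$, because $h^Tw\ge a\|h\|^2$.
\end{remark}

\begin{remark}
The inertia history in the proof is a worst case. It is only measurable, and its principal axes move in the body frame on the time scale of the spin. If $f$ is locally Lipschitz, mollifying it gives a smooth admissible history that keeps $\|\omega\|\ge\omega_0/2$ on any prescribed finite horizon. This follows from the convexity of the set of admissible matrices and from continuous dependence of solutions. For the law of \cite{celani}, Theorem \ref{th:pd}(ii) gives an instability in which the inertia varies only on the time scale of the orbit.
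\end{remark}

\subsection{Dynamic feedback}

We now show that one state removes the obstruction. A fully actuated spacecraft could use the torque $-r$, where
\begin{equation}\label{r}
r=\epsilon^2kq_v+\epsilon\sat_\Omega(A(q)^T\omega).
\end{equation}
We split this torque into a part orthogonal to $B$, which is applied at once, and a remainder along a fixed inertial axis $e$. The remainder is described by one scalar. It is stored in a first-order filter and delivered later, as the field turns. The splitting resembles the allocation of torque between coils and reaction wheels (see \cite{forbes}), with the filter in place of a wheel.

The splitting is singular when $e^TB=0$, so we regularize it. Let $\hat B=B/\|B\|$ and $\eta=1/(16\kappa)$. For a unit vector $e$ define
\[
\phi(t)=\frac{(e^T\hat B)^2}{(e^T\hat B)^2+\eta^2},\qquad
\psi(t)=\frac{(e^T\hat B)\,\hat B}{(e^T\hat B)^2+\eta^2}.
\]
Then $0\le\phi\le1$ and $\|\psi\|\le1/(2\eta)$. For each $t$, the average of $1-\phi(t)$ over all unit vectors $e$ is $\eta\arctan(1/\eta)<2\eta$. We can therefore fix $e$ so that
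\begin{equation}\label{phi}
\av{1-\phi}\le2\eta=\frac1{8\kappa}.
\end{equation}
The controller is
\begin{equation}\label{law}
\begin{aligned}
\dot\nu&=\epsilon\gamma\,(\psi^Tr-\nu),\qquad \nu\in\R,\\
\tau_c&=-\phi\,r+e\,\psi^Tr-N(t)e\,\nu,\\
m&=A(q)\,(B\times\tau_c)/\|B\|^2 .
\end{aligned}
\end{equation}
Since $\phi\,\hat B^Tr=(e^T\hat B)\psi^Tr$, we have $B^T\tau_c=0$. Hence the applied torque is exactly $\tau_c$.

\begin{theorem}\label{th:dynamic}
Let Assumptions \ref{as:J} and \ref{as:B} hold, and let $\Omega>0$ and $m_{max}>0$ be arbitrary. For all sufficiently small $k>0$ and sufficiently large $\gamma$ there exists $\epsilon^*>0$ with the following property. For $0<\epsilon<\epsilon^*$, every admissible $J(\cdot)$, every $(q(0),h(0))$ and every $|\nu(0)|\le\epsilon\Omega/\eta$, the solution of (\ref{plant}), (\ref{r}), (\ref{law}) satisfies $\|m(t)\|\le m_{max}$ for all $t\ge 0$, and
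\[
A(q(t))\to I,\qquad\omega(t)\to0,\qquad\nu(t)\to0 .
\]
Moreover, the equilibrium $(q,h,\nu)=(\bar q,0,0)$ is locally exponentially stable, uniformly with respect to $J(\cdot)$.
\end{theorem}

\begin{proof}
Take $k\le1$ and $\epsilon k\le\Omega$. Then $\|r\|\le2\epsilon\Omega$, so the interval $|\nu|\le\epsilon\Omega/\eta$ is forward invariant. It follows that $\|m\|$ is at most a constant times $\epsilon$. Thus solutions exist for all $t\ge0$, and $\|m\|\le m_{max}$ for small $\epsilon$.

Let a prime denote differentiation with respect to $s=\epsilon t$, and set
\[
x=h/\epsilon,\quad z=kq_v,\quad n=\nu/\epsilon^2,\quad L=\Omega/\epsilon,\quad y=z+\sat_L(Mx).
\]
Then $r=\epsilon^2y$ and
\begin{equation}\label{scaled}
x'=-\phi y+e\psi^Ty-Ne\,n,\qquad n'=\gamma(\psi^Ty-n).
\end{equation}
With $U=\|q-\bar q\|^2=2(1-q_4)$, the kinematics gives
\begin{equation}\label{kin}
kU'=z^TMx,\qquad \|z'\|\le\tfrac12kb\|x\|,\qquad kU\ge\|z\|^2/k .
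\end{equation}

\medskip\noindent\emph{Step 1: a modified momentum.}
Let $\theta\in(0,1]$ be a small number, to be chosen depending only on $a$ and $b$. Since $\av{Ne}=e$, Lemma \ref{lem:avg} gives a bounded function $\Delta(t)$ with $\dot\Delta=Ne-e+E$ and $\|E(t)\|\le\theta/2$. Define
\[
\xi=x+(\epsilon\Delta-e/\gamma)\,n .
\]
From (\ref{scaled}),
\begin{equation}\label{xi}
\xi'=-\phi y+d,\qquad d=En+\epsilon\gamma\Delta(\psi^Ty-n).
\end{equation}
For $\gamma\ge2/\theta$, and $\epsilon$ small depending on $\gamma$,
\begin{equation}\label{small}
\|\xi-x\|\le\theta|n|,\qquad\|d\|\le\theta(\|y\|+|n|).
\end{equation}

\medskip\noindent\emph{Step 2: saturation ends in finite time.}
We have $\|y\|\le2L$ and $|n|\le L/\eta$. So $\|\xi-x\|$ and $\|d\|$ are at most $\theta_1L$, where $\theta_1=\theta(2+1/\eta)$. Let $c_1=1/(32\kappa^2)$. Choose $\theta$ so that $\theta_1\le\min\{1/(16\kappa b),\,c_1/8\}$, and take $\epsilon$ so small that $k\le c_1L/8$.

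Suppose that $\|\xi\|\ge L/(4b)$, and write $\sigma=\sat_L(Mx)$. Then $\|\xi-x\|\le\|\xi\|/(4\kappa)$, hence $\|x\|\ge\|\xi\|/2$ and $\|\sigma\|\ge L/(8\kappa)$. Since $x^T\sigma\ge\|x\|\,\|\sigma\|/\kappa$, we get
\[
\xi^T\sigma\ge\frac{\|\xi\|\,\|\sigma\|}{4\kappa}\ge c_1L\|\xi\| .
\]
By (\ref{xi}), $\|\xi\|'\le-c_1L(\phi-1/4)$. Because $\av\phi\ge7/8$, there is a $T_0$ such that $\int_{t_1}^{t_2}\phi\,dt\ge(t_2-t_1)/2-T_0$ for all $t_1\le t_2$. Therefore, on every interval $[s_1,s_2]$ on which $\|\xi\|\ge L/(4b)$,
\[
\|\xi(s_2)\|\le\|\xi(s_1)\|-\tfrac14c_1L(s_2-s_1)+\epsilon c_1LT_0 .
\]
Take $\epsilon c_1T_0\le1/(4b)$. Then $\|\xi\|\le L/(4b)$ at some finite time, and $\|\xi\|\le L/(2b)$ from then on. Consequently $\|x\|\le L/b$ and $y=z+Mx$ from that time on.

\medskip\noindent\emph{Step 3: convergence.}
Let
\[
Z=a\|x\|^2+\frac{\|z\|^2}{a},\qquad \beta=\frac{\eta^2}{2a\kappa^2},
\]
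and consider the following function, which has the customary cross term (see \cite{wen,celani}):
\[
V_0=\tfrac12\|\xi\|^2+\frac{kU+z^T\xi}{a}+\frac{\beta}{2\gamma}n^2 .
\]
By (\ref{kin}) and (\ref{xi}),
\[
V_0'=(\xi+z/a)^T(-\phi y+d)+\frac{z^TMx+\xi^Tz'}{a}+\beta n(\psi^Ty-n).
\]
When $y=z+Mx$, the following estimates hold:
\begin{gather*}
-(x+z/a)^Ty+z^TMx/a=-x^TMx-x^Tz-\|z\|^2/a\le-Z/2,\\
|(x+z/a)^Ty|\le2\kappa Z,\qquad \|y\|^2\le2a\kappa^2Z,\\
\beta n(\psi^Ty-n)\le\frac{\beta\|y\|^2}{8\eta^2}-\frac\beta2n^2\le\frac Z8-\frac\beta2n^2 .
\end{gather*}
The remaining terms are bounded using (\ref{kin}) and (\ref{small}). We obtain
\[
V_0'\le-\bigl[\tfrac38-2\kappa(1-\phi)\bigr]Z-\tfrac\beta2n^2+C_1(\theta+k)(Z+n^2),
\]
where $C_1$ depends only on $a$ and $b$.

By (\ref{phi}) and Lemma \ref{lem:avg}, there is a bounded function $\chi(t)$ such that $\dot\chi+2\kappa(1-\phi)\le5/16$. Put $V=V_0+\epsilon\chi Z$. By (\ref{scaled}) and (\ref{kin}), $|Z'|$ is at most a constant times $Z+n^2$. Hence
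\[
V'\le-\tfrac1{16}Z-\tfrac\beta2n^2+\bigl[C_1(\theta+k)+C_2\epsilon\bigr](Z+n^2).
\]
We choose $\theta$ and $k$ small, then $\gamma\ge2/\theta$, and then $\epsilon$ small. This gives
\begin{equation}\label{Vdot}
V'\le-c_2(Z+n^2),\qquad c_2>0 .
\end{equation}

If also $k\le a/2$, then (\ref{kin}) yields
\[
V_0\ge\tfrac14\|\xi\|^2+\frac{kU}{2a}+\frac\beta{2\gamma}n^2 .
\]
So, for small $\epsilon$, the function $V$ lies between two positive multiples of $\|x\|^2+U+n^2$. By Step 2 and (\ref{Vdot}), every solution is bounded and $Z+n^2$ is integrable. Its derivative is bounded, so $Z+n^2\to0$. This proves convergence.

Near $(\bar q,0,0)$ the saturation is inactive and $U\le2\|q_v\|^2$. There (\ref{Vdot}) gives $V'\le-c_3V$ with $c_3>0$, which proves local exponential stability. None of the constants depends on $J(\cdot)$.
\end{proof}

If $B$ is $T$-periodic, so is the controller (\ref{law}). Theorems \ref{th:static} and \ref{th:dynamic} therefore give the result in the title.

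\begin{corollary}
Let $B$ be $T$-periodic and satisfy Assumption \ref{as:B}, let $\kappa>17+12\sqrt2$, and let $m_{max}>0$. Consider $T$-periodic Borel controllers that measure $(q,\omega)$ and satisfy $\|m\|\le m_{max}$. The least number of states of such a controller that gives $A(q)\to I$ and $\omega\to0$, along every solution from every initial state of the spacecraft and for every admissible $J(\cdot)$, is one.
\end{corollary}

\begin{remark}
The controller uses the current field and the constant vectors $e$ and $\Gamma_{av}^{-1}e$. It does not estimate $J$. Solutions converge to $\bar q$ or $-\bar q$, which are the same attitude. As is usual with continuous quaternion feedback, stability is asserted only for $\bar q$.
\end{remark}

\subsection{Proportional derivative feedback}

The state feedback of \cite{celani} is $m=-(A(q)B)\times(\epsilon^2k_1q_v+\epsilon k_2\omega)$. Renaming $\epsilon k_2$ as $\epsilon$ and putting $k=k_1/k_2^2$, we can write it as
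\begin{equation}\label{pd}
m=-(A(q)B)\times(\epsilon^2kq_v+\epsilon\omega).
\end{equation}
For $k=0$ this is the rate-based form of the B-dot law. Define
\begin{equation}\label{mu}
\mu_1=\max_{\|u\|=1}\av{\|Nu\|},\quad
\mu_2=\max_{\|u\|=1}\av{\|Nu\|^2}^{1/2},\quad
\kappa_i=\frac{\mu_i+1}{\mu_i-1}.
\end{equation}
These numbers depend only on the field.

\begin{theorem}\label{th:pd}
Under Assumptions \ref{as:J} and \ref{as:B},
\[
1<\kappa_2\le\kappa_1\le\frac{3\pi+8}{3\pi-8}<12.23,
\]
and the closed loop (\ref{plant}), (\ref{pd}) has the following properties.
\begin{itemize}
\item[(i)] If $\kappa<\kappa_1$, there are $C,\lambda,\epsilon^*>0$ such that, for all $k\ge0$, $0<\epsilon<\epsilon^*$ and admissible $J(\cdot)$,
\[
\|h(t)\|\le C\exp(-\lambda\epsilon t)\|h(0)\|+C\epsilon k .
\]
\item[(ii)] If $\kappa>\kappa_1$, then for all small $\epsilon>0$ and all $k\ge0$ there are an admissible $J(\cdot)$ and a solution along which $\|h\|$ grows exponentially. There is also an admissible $J(t)$, given by a smooth function of $B(t)$, such that for each small $k>0$ the equilibrium $(\bar q,0)$ is unstable for all small $\epsilon>0$.
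\item[(iii)] If $\kappa<\kappa_2$, then for each small $k>0$ there is $\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$ and all admissible $J(\cdot)$, every solution satisfies $A(q)\to I$ and $\omega\to0$, and $(\bar q,0)$ is locally exponentially stable.
\end{itemize}
\end{theorem}

\begin{proof}
The matrix $N(t)$ has rank two. Let $s_1,s_2$ be its nonzero singular values. The average of $\|N(t)u\|$ over unit vectors $u$ is a convex symmetric function of $(s_1,s_2)$. It equals $\pi s_1/4$ when $s_1=s_2$. It is therefore at least $\pi(s_1+s_2)/8\ge\pi\tr N(t)/8$. Since $\av{\tr N}=3$, we get $\mu_2\ge\mu_1\ge3\pi/8$, which gives the stated bounds.

Use $x$, $z$, $U$ and the slow time of the previous proof. Since $A(q)^Tq_v=q_v$, the closed loop satisfies (\ref{kin}) and
\begin{equation}\label{pdscaled}
x'=-\Gamma(t)(z+Mx).
\end{equation}
Put $c=(a+b)/2$ and $\rho=(\kappa-1)/(\kappa+1)$. Then $\|M-cI\|\le c\rho$, and $\kappa-\kappa_i$ has the sign of $\rho\mu_i-1$.

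\medskip\noindent(i) The function $V_1=\frac12x^T\Gamma_{av}^{-1}x$ satisfies
\[
V_1'=-(Nx)^T(z+Mx)\le g(t,x)+k\|Nx\|,
\]
where $g=c(\rho\|x\|\,\|Nx\|-x^TNx)$. We have $\av g\le-c(1-\rho\mu_1)\|x\|^2$. Let $\chi(t,x)$ be given by Lemma \ref{lem:avg} for $g$, with a small tolerance. For small $\epsilon$, the function $V=V_1+\epsilon\chi$ lies between positive multiples of $\|x\|^2$ and satisfies $V'\le-c_4\|x\|^2+C_4k\|x\|$. The positive constants $c_4$ and $C_4$ do not depend on $k$, $\epsilon$ or $J(\cdot)$. The estimate follows by comparison.

\medskip\noindent(ii) Since $\rho\mu_1>1$, there is a vector $p$ with $\rho\av{\|\Gamma p\|}>\|\Gamma_{av}p\|$. Choose $\lambda>0$ so small that
\[
v=-\frac{\Gamma_{av}p+\lambda p}{\rho\av{\|\Gamma p\|}}
\]
has norm less than one. For $y\ne0$, the pair $(y,c(y+\rho\|y\|v))$ is compatible. Let $M_0(y)$ be the corresponding matrix of Lemma \ref{lem:compat}. Multiply its rank-one term by a smooth cutoff with values in $[0,1]$, equal to zero near $y=0$ and to one for $\|y\|\ge\delta$. This gives a smooth matrix function $M_\delta(y)$ whose inverse meets the conditions of Assumption \ref{as:J}. For $M_*(t)=M_\delta(\Gamma(t)p)$ we have
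\[
\av{M_*\Gamma}p=c\bigl(\Gamma_{av}p+\rho\av{\|\Gamma p\|}v\bigr)+O(\delta)=-c\lambda p+O(\delta).
\]
The matrices $\av{M_*\Gamma}$ are bounded uniformly in $\delta$. By continuity of the spectrum and transposition, for small $\delta$ the matrix $H=-\av{\Gamma M_*}$ has an eigenvalue with positive real part.

Solve (\ref{pdscaled}) and the kinematics with $M=M_*(t)$. This is a solution of the closed loop for $J(t)=A(q(t))M_*(t)^{-1}A(q(t))^T$. Apply Lemma \ref{lem:unstable} with $F=-\Gamma M_*$ and the bounded perturbation $d=-\Gamma z$. If $x^TPx$ is large enough, then $\|d\|<\delta_0\|x\|$, so $x^TPx$ increases. Starting from such a point, it grows exponentially for all time.

For the second assertion take $J(t)=M_*(t)^{-1}$. Near $(\bar q,0)$, in the coordinates $(q_v,x)$, the closed loop is linear up to terms of second order. Its coefficient matrix has mean
\[
\begin{bmatrix}0&\frac12\av{M_*}\\-k\Gamma_{av}&H\end{bmatrix}.
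\]
This matrix has an eigenvalue with positive real part for $k=0$, and hence for small $k$. By Lemma \ref{lem:unstable}, there are solutions starting arbitrarily near the equilibrium that leave a fixed neighborhood of it.

\medskip\noindent(iii) Let $\alpha=\mu_2^2/(c(\mu_2^2-1))$, $\xi=x+\alpha z$ and $u=x+(N-I)\xi$. Consider
\[
V_2=\tfrac12x^T\Gamma_{av}^{-1}x+\alpha\bigl(kU+z^T\Gamma_{av}^{-1}x\bigr).
\]
By (\ref{kin}), (\ref{pdscaled}) and Young's inequality,
\[
V_2'=-u^TMx-z^TN\xi+\alpha x^T\Gamma_{av}^{-1}z'\le Q(t,x,z)+C_5k\|x\|^2,
\]
where
\[
Q=-c\,u^Tx+\frac c2\Bigl(\rho^2\mu_2^2\|x\|^2+\frac{\|u\|^2}{\mu_2^2}\Bigr)-z^TN\xi
\]
is a quadratic form in $(x,z)$. For fixed $(x,z)$ we have $\av u=x$ and
\[
\av{\|u\|^2}\le\|x\|^2+(\mu_2^2-1)\|\xi\|^2,\qquad
z^T\xi=\frac{\|\xi\|^2-\|x\|^2}{2\alpha}+\frac\alpha2\|z\|^2 .
\]
By the choice of $\alpha$ the terms in $\|\xi\|^2$ cancel, and
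\[
\av Q\le-\frac c2(1-\rho^2\mu_2^2)\|x\|^2-\frac\alpha2\|z\|^2 .
\]
Let $\chi(t,x,z)$ be given by Lemma \ref{lem:avg} for $Q$, with a small tolerance, and put $V=V_2+\epsilon\chi$. For $k\le1$, the norm of $(x',z')$ is at most a constant times that of $(x,z)$. So, for small $k$ and then small $\epsilon$, we get $V'\le-c_5(\|x\|^2+\|z\|^2)$ with $c_5>0$. By (\ref{kin}), $V$ also lies between positive multiples of $\|x\|^2+U$. We conclude as in the proof of Theorem \ref{th:dynamic}.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate (\ref{mu}) for a circular orbit and a dipole aligned with the Earth's axis. Let $\iota$ be the inclination and $\vartheta$ twice the argument of latitude. Take the first axis along the line of nodes and the third along the orbit normal. Up to a constant factor, which does not affect $N$,
\[
B=\bigl[-\tfrac32\sin\iota\sin\vartheta\quad \tfrac12\sin\iota\,(3\cos\vartheta-1)\quad\cos\iota\bigr]^T .
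\]

\subsection{Polar orbit}

For $\iota=\pi/2$ we have $\|B\|^2=(5-3\cos\vartheta)/2$. Direct integration gives
\[
\Gamma_{av}=\diag\bigl[\tfrac{11}8\ \ \tfrac98\ \ \tfrac52\bigr],\qquad
\av{\Gamma^2}=\diag\bigl[\tfrac{73}{16}\ \ \tfrac{45}{16}\ \ \tfrac{59}8\bigr].
\]
Hence $\mu_2^2=292/121$. Taking $u$ along the second axis gives
\[
\mu_1\ge\tfrac89\av{\|B\|\,|B_1|}=\frac{112}{27\pi}.
\]
It follows that
\[
4.61<\kappa_2\le\kappa_1<7.25 .
\]
On this orbit the law (\ref{pd}), suitably tuned, converges globally under arbitrarily fast inertia changes of ratio up to $4.61$. For comparison, the ratio used in the simulations of \cite{celani} is $27/17$.

\subsection{Low inclination}

Write $B=\av B+\tilde B$ and $n_0=\av B/\|\av B\|$. Then $\|\tilde B\|=\frac32\sin\iota$ and $n_0^T\tilde B=O(\iota^2)$ as $\iota\to0^+$. From $\Gamma n_0=B\times(n_0\times\tilde B)$ we get
\[
\|\Gamma n_0\|=\tfrac32\iota+O(\iota^3),\quad
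n_0^T\Gamma_{av}n_0=\tfrac94\iota^2+O(\iota^4),\quad
n_0\times\Gamma_{av}n_0=O(\iota^3).
\]
On the plane orthogonal to $n_0$, the matrix $\Gamma_{av}$ is the identity up to $O(\iota^2)$. Thus $\Gamma_{av}^{-1}=4n_0n_0^T/(9\iota^2)+O(1)$, and both $\mu_1$ and $\mu_2$ equal $2/(3\iota)+O(1)$. Therefore
\[
\kappa_1=1+3\iota+O(\iota^2),\qquad\kappa_2=1+3\iota+O(\iota^2).
\]
The conditions for global convergence and for spin-up agree to first order. For a constant inertia, the theorem of \cite{celani} allows any ratio on these orbits. For a changing inertia, the relative variation tolerated by the same low-gain law tends to zero with the inclination. Theorem \ref{th:dynamic} applies on each of these orbits for every ratio.

\section{Conclusions}

Magnetic attitude stabilization has been studied for inertia matrices that change arbitrarily between known bounds, in the absence of disturbance torques and relative angular momentum. In a periodic field, once the ratio of the bounds exceeds $17+12\sqrt2$, no bounded memoryless law sharing a period with the field guarantees detumbling. Under average controllability, one scalar state gives global convergence for every ratio and every dipole limit. The exact boundedness threshold of the low-gain proportional derivative law has also been found.

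We do not claim that the constant $17+12\sqrt2$ is optimal. Its best value for a given orbit remains open, as does the extension of Theorem \ref{th:static} to nonperiodic fields and to inertia with a bounded rate of change.

\appendix
\section{}

The first lemma states two published results.

\begin{lemma}\label{lem:cited}
(a) (Lyapunov's convexity theorem, see \cite{aumann}.) Let $F_1,\dots,F_p:[0,T]\to\R^d$ be bounded and measurable, and let $\zeta(t)\in\conv\{F_1(t),\dots,F_p(t)\}$ be measurable. Then there is a Borel function $l(t)$ such that $\int_0^TF_{l(t)}(t)\,dt=\int_0^T\zeta(t)\,dt$.

(b) (B\'ar\'any and Grinberg \cite{barany}.) Let $D_0,D_1,\dots$ be subsets of the unit ball of $\R^d$ with $0\in\conv D_i$. Then there are $d_i\in D_i$ such that $\|d_0+\dots+d_i\|\le2d$ for all $i$.
\end{lemma}

The next lemma is a standard consequence of Horn's theorem \cite{horn}, which reads as follows. Let $S_0\subset S_1\subset S_2$ be convex subsets of a Banach space, with $S_0$ and $S_2$ compact and $S_1$ open relative to $S_2$. Let $\Psi$ be continuous on $S_2$. Suppose that, for some integer $p\ge1$, $\Psi^i(S_1)\subset S_2$ for $1\le i<p$ and $\Psi^i(S_1)\subset S_0$ for $p\le i<2p$. Then $\Psi$ has a fixed point.

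\begin{lemma}\label{lem:fixed}
Let $\Psi:\R^d\to\R^d$ be continuous, and suppose that every forward orbit meets a fixed open ball $O$. Then $\Psi$ has a fixed point.
\end{lemma}

\begin{proof}
By compactness, the orbits starting in any given compact set meet $O$ within a bounded number of steps. Applying this to $\Psi(\bar O)$ shows that all orbits starting in $\bar O$ stay in some closed ball $S_0$. Let $S_1$ be a larger open ball. Orbits starting in $\bar S_1$ meet $O$ within some number $p\ge1$ of steps, and stay in $S_0$ afterwards. They all lie in some closed ball $S_2$. Horn's theorem now applies.
\end{proof}

The last two lemmas are standard in averaging theory (see \cite[Chapter 10]{khalil}). We give them in the form used above. In both, $B$ satisfies Assumption \ref{as:B}.

\begin{lemma}\label{lem:avg}
Let $g(t)$ be a continuous function of $B(t)\in\R^3\setminus\{0\}$, and let $\delta>0$. There is a bounded $C^1$ function $\chi$ with $\|\dot\chi+g-\av g\|\le\delta$.

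Similarly, let $g(t,x)$ be a continuous function of $(B(t),x)$, positively homogeneous of degree two in $x$, and Lipschitz on $\|x\|\le1$ uniformly in $t$. There is a function $\chi(t,x)$ with the same homogeneity and Lipschitz properties, such that $\partial_t\chi$ is continuous and $|\partial_t\chi+g-\av g|\le\delta\|x\|^2$.
\end{lemma}

\begin{proof}
Set
\[
\chi(t,x)=\int_0^S\Bigl(1-\frac\sigma S\Bigr)\bigl(g(t+\sigma,x)-\av g(x)\bigr)d\sigma .
\]
Then $\partial_t\chi+g-\av g=S^{-1}\int_0^Sg(t+\sigma,x)\,d\sigma-\av g$. By almost periodicity, this tends to zero as $S\to\infty$, uniformly in $t$ and in $\|x\|\le1$. The first statement is proved in the same way.
\end{proof}

\begin{lemma}\label{lem:unstable}
Let the matrix $F(t)$ be a continuous function of $B(t)$, and let $\av F$ have an eigenvalue with positive real part. There are $\delta_0,\lambda_0>0$ such that the following holds for all small $\epsilon>0$. There is a bounded symmetric matrix function $P(t)$, with $P(0)$ having a positive eigenvalue, such that along $\dot x=\epsilon(F(t)x+d)$,
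\[
\frac{d}{dt}(x^TPx)\ge\epsilon\lambda_0\,x^TPx\qquad\text{whenever }\|d\|\le\delta_0\|x\| .
\]
\end{lemma}

\begin{proof}
Choose $\lambda_0>0$ so that $\av F-\frac12\lambda_0I$ has an eigenvalue with positive real part, and no two of its eigenvalues (equal or not) have sum zero. Then
\[
\av F^TP_0+P_0\av F=\lambda_0P_0+I
\]
has a symmetric solution. Evaluating this identity on an eigenvector for the above eigenvalue shows that $P_0$ has a positive eigenvalue. Let $\chi$ be given by Lemma \ref{lem:avg} for $F^TP_0+P_0F$ with $\delta=1/4$, and set $P=P_0+\epsilon\chi$. Then
\[
\frac1\epsilon\frac{d}{dt}(x^TPx)\ge\lambda_0x^TPx+\bigl(\tfrac34-O(\epsilon)-2\delta_0\|P\|\bigr)\|x\|^2 .
\]
The last term is nonnegative for small $\delta_0$ and $\epsilon$.
\end{proof}

\end{document}
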